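# Max Pooling Changes Which Distance Controls Generalisation in Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Fine-tuning is often regularised by limiting how far the weights move, which raises the question of how this movement should be measured. Gouk, Hospedales and Pontil proposed the MARS distance, the largest $\ell^1$ movement of any one filter, because it gives a generalisation bound with no polynomial dependence on width or resolution. Their analysis does not cover max pooling. We show that max pooling changes the answer, and we determine the new one. For every $\varepsilon>0$ there are unit-norm ReLU convolutional networks with $2\times2$ max pooling, $O(n)$ weights and resolution polynomial in $n$, in which a MARS ball around one layer shatters $\Omega(n^{1-\varepsilon})$ images at almost the largest possible margin. The ball is therefore almost as large as parameter counting allows. The quantity that does control generalisation is $(\sum_a(\mu_ad_a)^{2/3})^{3/2}$, where $d_a$ is the distance moved by filter $a$ and $\mu_a$ is the weight of its paths to the output. We prove an upper bound in terms of this quantity, and a lower bound that matches it up to a factor $n^\varepsilon$ for every allocation of distances within a layer. The lower bounds come from making the network play a game between two competing provers.

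## 1 Introduction

When labelled data are scarce, the usual remedy is to adapt a convolutional network that has already been trained on a large dataset. Keeping the new weights near the old ones is a natural defence against overfitting. However, different notions of nearness permit very different updates. A limit on the largest movement of any filter lets every filter use the full budget, whereas a Euclidean limit makes the filters share it.

Gouk et al. (2021) set out to choose between such metrics on theoretical grounds. They sought a distance whose generalisation bound scales with neither the number of weights nor the size of the feature maps. For element-wise activations, they showed that the maximum absolute row sum (MARS) norm provides one. Max pooling is not element-wise, although it appears in two of the three architectures in their experiments. It looks harmless. It has no parameters, it is 1-Lipschitz in the same geometry as the MARS norm, and with one hidden layer its cost is logarithmic in the resolution (Vardi et al., 2022).

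We show that in deep networks it is far from harmless. A frozen stack of convolutions and $2\times2$ pooling layers can retrieve individual bits from information spread over all the filters of an earlier layer, with almost no loss of margin. Consequently, no MARS bound can be polylogarithmic in both width and resolution. Any such bound that is polylogarithmic in the resolution must pay essentially the square root of the number of filters.

We then identify what should replace it. Without max pooling, the contributions of the filters to the complexity are added. With max pooling they combine in the $\ell^{2/3}$ quasi-norm, and this law is optimal up to an arbitrarily small power of the width. In particular, an $\ell^p$ aggregate of the filter movements gives a bound polylogarithmic in width and resolution exactly when $p\le2$. The MARS distance is the case $p=\infty$.

## 2 Related Work

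Li et al. (2018) penalise the Euclidean distance to the pre-trained weights, and Gouk et al. (2021) constrain the MARS distance. The bound of the latter contains a factor $2^L$ for depth $L$, of the kind that Golowich et al. (2018) reduce to $\sqrt L$ for element-wise activations. Long and Sedghi (2020) allow pooling and avoid a dependence on resolution, at the price of counting parameters. Galanti et al. (2023) and Gonon et al. (2024) give norm-based bounds for convolutional architectures in which filter or window sizes multiply across layers.

Ledent et al. (2021) exploit weight sharing by covering each layer uniformly over all patches of the sample. Our upper bound uses this idea. It also uses the allocation of accuracy that produces the exponent $2/3$ across layers in Bartlett et al. (2017), here applied across filters, and path weights like those of Barron and Klusowski (2019). Its techniques are therefore standard. The main contribution is the proof that the resulting law is necessary.

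The closest lower bound is that of Vardi et al. (2022). For one convolutional layer followed by max pooling, they show that the fat-shattering dimension contains the logarithm of the number of patches, which matches their upper bound. Sabato and Tishby (2012) likewise find a polylogarithmic dependence on bag size in multi-instance learning. In these shallow models, a polynomial gain in capacity requires an exponentially large input.

Our construction borrows from complexity and coding theory. Testing a claimed polynomial at a random point is the basic step of the sum-check protocol (Lund et al., 1992). Competing provers come from refereed games (Feige and Kilian, 1997). Chakrabarti et al. (2014) study the retrieval of a table entry from a short summary with the help of a prover. Encoding a polynomial by its Taylor coefficients is the idea behind multiplicity codes (Rosenbloom and Tsfasman, 1997; Kopparty et al., 2014). In sum-check with messages of constant size, a false claim has a constant chance of escaping in each round. In contrast, our game has messages of constant size and a total error that does not grow with the number of rounds. This gives polynomial resolution and almost full margin together.

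## 3 Distance-Based Bounds for Max-Pooled Networks

We consider networks with $L$ layers and inputs with entries in $[-1,1]$. Each filter $a$ has a weight vector $w_a$ and a frozen bias $\beta_a$, and produces one channel:

$$
g_a(x,u)=\langle w_a,z_a(x,u)\rangle+\beta_a,\qquad
h_a(x,v)=\max_{u\in\mathrm{window}(v)}\varphi(g_a(x,u)).
$$

Here $\varphi$ is 1-Lipschitz and $z_a(x,u)$ is the patch at position $u$. Entry $r$ of the patch is either zero padding or a value from a fixed channel $c(a,r)$ of the previous layer. Windows in layer $j$ contain at most $k_j$ positions, and $k_j=1$ means no pooling. The last layer has one filter, one position and no activation. Its value is $f_W(x)$. This model includes grouped convolutions, fully connected layers and, as frozen convolutions, average pooling.

Let $M$ be the number of weights, with each shared weight counted once. Let $P$, the *resolution*, be the largest number of positions at which a filter is applied. The MARS norm of a layer is $\max_a\|w_a\|_1$. We call $W$ *admissible* if every layer has MARS norm at most one and all feature maps take values in $[-1,1]$. For ReLU networks without biases this is only a normalisation, which divides the output by the product of the layer norms. The pre-trained weights $W^0$ are admissible and independent of the sample.

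The *sensitivity* of a filter is the total absolute weight of its paths to the output. It equals one for the output filter, and otherwise

$$
\mu_c=\sum_{(a,r):\,c(a,r)=c}\mu_a|w_{a,r}|.
$$

For admissible weights, the sensitivities in each layer sum to at most one. Summing over the filters of all layers, define

$$
\operatorname{dist}(W)=\Big(\sum_a\big(\mu_a(W)\,\|w_a-w_a^0\|_1\big)^{2/3}\Big)^{3/2},
$$

and let $\mathcal F(R)=\{f_W: W\text{ admissible},\ \operatorname{dist}(W)\le R\}$. We measure capacity by the Rademacher complexity

$$
\mathcal R_m(\mathcal F)=\sup_{x_1,\dots,x_m}\ \mathbb E_\sigma\sup_{f\in\mathcal F}\frac1m\sum_{i=1}^m\sigma_if(x_i),
$$

where the $\sigma_i$ are independent uniform signs. For a $\rho$-Lipschitz loss with values in $[0,1]$, with probability $1-\delta$ every $f\in\mathcal F$ has generalisation gap at most $2\rho\mathcal R_m(\mathcal F)+3\sqrt{\log(2/\delta)/(2m)}$ (Mohri et al., 2018). All proofs are in the appendices.

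**Theorem 1.** *For all $m\ge2$ and $R\ge1/m$,*

$$
\mathcal R_m(\mathcal F(R))\le\frac{25\,R\,\log(3mMP)\,\log_2(4m)}{\sqrt m}.
$$

Suppose that $n$ filters of sensitivity $1/n$ each move a distance $D$. Then $\operatorname{dist}(W)=\sqrt n\,D$, while the MARS distance is only $D$. The main result shows that the factor $\sqrt n$ is real.

Call an admissible ReLU network an *$(n,C)$-network* if it has at most $n$ filters per layer, at most $Cn$ weights and resolution at most $n^C$, and if its pooling consists of one $2\times2$ max pooling of stride two after each of the first $L-2=\log_4P$ layers.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For every $n$ there are a pre-trained $(n,C)$-network with $f_{W^0}=0$ and inputs $x_1,\dots,x_N$, where $N\ge n^{1-\varepsilon}/C$. For every $D\in(0,1/2]$ and $y\in\{-1,1\}^N$, the first layer can be moved by MARS distance $D$, with all other layers frozen, to give admissible weights $W$ such that*

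$$
y_if_W(x_i)\ge(1-\varepsilon)D\qquad\text{for all }i.
$$

No update of this size can change the output by more than $D$, so the margin is almost the largest possible. The theorem constrains every learning algorithm. If the labels $y$ are random and the learner sees at most $N/2$ uniformly drawn examples, its expected error is at least $1/4$. Yet a network in the MARS ball classifies every point with almost full margin.

The construction extends to arbitrary sensitivities and radii. Write $\mathcal F_1(D_1,\dots,D_n)$ for the class in which filter $a$ of the first layer may move by $\ell^1$ distance at most $D_a$, and all other layers are frozen.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. Let $\mu_1,\dots,\mu_n\ge0$ have sum at most one, and let $D_1,\dots,D_n\in[0,1/2]$. There is a pre-trained $(n,C)$-network whose $n$ first-layer filters have sensitivities at most $\mu_1,\dots,\mu_n$, such that for all $m\ge n$,*

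$$
\mathcal R_m\big(\mathcal F_1(D_1,\dots,D_n)\big)\ge\frac{1}{Cn^{\varepsilon}\sqrt m}\Big(\sum_{a=1}^n(\mu_aD_a)^{2/3}\Big)^{3/2}.
$$

*For some 1-Lipschitz loss with values in $[0,1]$, the right-hand side also bounds from below the worst-case expected excess risk, relative to this class, of every learning algorithm.*

For $m$ polynomial in $n$, Theorems 1 and 3 differ by $n^\varepsilon$ and powers of $\log n$. A complementary bound shows that repeated max pooling is responsible for the exponent $2/3$.

**Proposition 4.** *For every pre-trained network with first-layer sensitivities $\mu_a$,*

$$
\mathcal R_m\big(\mathcal F_1(D_1,\dots,D_n)\big)\le\sqrt{\frac{\pi\,k_1\cdots k_{L-1}\log(2M)}{m}}\ \sum_{a=1}^n\mu_aD_a .
$$

Three consequences follow. (i) With average pooling or strided convolutions, every $k_j$ is one, and a MARS ball around the first layer shatters only $O(\log M)$ points at margin $D/2$. Replacing averages by maxima in the networks of Theorem 2 thus raises this number from $O(\log n)$ to $\Omega(n^{1-\varepsilon})$. (ii) In an $(n,C)$-network the product of the window sizes is $P$, so polynomial resolution is necessary in Theorem 2. (iii) Conversely, a MARS bound that is polylogarithmic in the number of weights must grow as a power of the resolution, despite weight sharing.

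## 4 Choosing a Distance for Fine-Tuning

### 4.1 Layer-Wise Constraints

A practical constraint is usually a norm of the update that does not refer to sensitivities. For one layer, consider the family

$$
\|W_j-W_j^0\|_{1,p}=\Big(\sum_{a\text{ in layer }j}\|w_a-w_a^0\|_1^p\Big)^{1/p},
$$

in which $p=\infty$ gives the MARS distance. The results above determine the exact power of the width that each member requires.

**Corollary 5.** *Fix $p\in[1,\infty]$ and $\alpha\ge0$. Consider admissible networks with at most $n$ filters per layer and $\|W_j-W_j^0\|_{1,p}\le D$ for every $j$. A bound*

$$
\mathcal R_m\le\operatorname{poly}\big(L,\log(3mMP)\big)\,\frac{n^\alpha D}{\sqrt m}
$$

*holds for all architectures, all pre-trained weights, all $m\ge2$ and all $D\ge1/m$ if and only if $\alpha\ge1/2-1/p$.*

The Euclidean aggregate $p=2$ is therefore the most permissive one with no power of the width. If each filter has at most $d$ weights, this distance is within a factor $\sqrt d$ of the Frobenius distance between the filter banks. The filters in Theorem 2 have bounded size, so on those networks the Frobenius distance predicts the capacity and the MARS distance does not. For large filters, the choice of norm within a filter is a separate matter.

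### 4.2 The Role of Depth

The bound of Gouk et al. (2021) contains a factor $2^L$, which equals $4\sqrt P$ in an $(n,C)$-network. One might hope that such a factor always pays for pooling. It does not. Merging consecutive pooling layers in our construction into larger windows, of size depending only on $\varepsilon$, gives the same functions with $2^L\le4n^{\varepsilon/4}$. Biases can also be removed, at a cost of a factor $O(\log n)$ in the margin. Both modifications are given at the end of Appendix B. Their bound therefore does not extend to max pooling, even with windows of constant size.

## 5 Conclusion

For deep convolutional networks with max pooling, worst-case fine-tuning capacity at polynomial resolution is governed by the $\ell^{2/3}$ quasi-norm of the filter movements, weighted by their sensitivities. A MARS constraint can be almost no better than counting parameters, whereas a Euclidean aggregate over filters gives a bound polylogarithmic in width and resolution.

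These are worst-case statements. The pre-trained networks and images in the lower bounds are specially constructed, and $C$ grows rapidly as $\varepsilon$ decreases. The results settle which general guarantees are possible, and do not contradict the empirical success of MARS constraints on particular networks. We have not determined the best power of $P$ in a width-free bound, or whether the loss of $n^\varepsilon$ is necessary.

## A Proof of Theorem 1

Fix a sample $x_1,\dots,x_m$ and put $\Lambda=\log(3mMP)>1$. We first construct a cover by Maurey's sampling method.

**Lemma 1.** *For every integer $1\le s\le m$, there is a set of at most $e^{2s\Lambda}$ functions such that every member of $\mathcal F(R)$ is within $4R\sqrt{\Lambda/s}$ of one of them at all sample points.*

*Proof.* Fix an admissible $W$ with $\operatorname{dist}(W)\le R$, and set

$$
d_a=\|w_a-w_a^0\|_1,\qquad t_a=\mu_a(W)d_a,\qquad \lambda_a=s(t_a/R)^{2/3},\qquad s_a=\lfloor\lambda_a\rfloor .
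$$

Then $\sum_as_a\le s$. We choose approximate weights $\hat W$ one layer at a time, starting from the input. The approximating network clips each hidden feature map to $[-1,1]$. When we reach filter $a$, its patches $\hat z$ in that network are already determined, and there are at most $mP$ of them. Let $\epsilon_a$ denote the largest value of $|\langle\hat w_a-w_a,\hat z\rangle|$ over these patches.

If $s_a=0$, take $\hat w_a=w_a^0$, so that $\epsilon_a\le d_a$.

If $s_a\ge1$, let $\bar d_a$ be the power of two in $[d_a,2d_a)$. The vector $w_a-w_a^0$ is the mean of a random vector whose values are zero or $\pm\bar d_a$ times a coordinate vector. Let $\hat w_a-w_a^0$ be the average of $s_a$ independent copies. By Hoeffding's inequality and a union bound,

$$
\Pr\big[\epsilon_a>\bar d_a\sqrt{2\Lambda/s_a}\big]\le2mPe^{-\Lambda}<1 .
$$

Since $s_a\ge\lambda_a/2$, we can fix an outcome with $\epsilon_a\le4d_a\sqrt{\Lambda/\lambda_a}$. In both cases,

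$$
\mu_a\epsilon_a\le4\sqrt{\Lambda/s}\;R^{1/3}t_a^{2/3}.
$$

Let $e_a$ be the largest error in channel $a$ over all positions and sample points, with $e_a=0$ for input channels. The activation and the maximum are 1-Lipschitz in the supremum norm. Clipping cannot increase the error, because $W$ is admissible. Hence

$$
e_a\le\epsilon_a+\sum_r|w_{a,r}|\,e_{c(a,r)}.
$$

Multiply by $\mu_a$ and sum over a layer. By the definition of sensitivity, these inequalities telescope across layers to give

$$
\max_i|\hat f(x_i)-f_W(x_i)|\le\sum_a\mu_a\epsilon_a\le4R\sqrt{\Lambda/s}. \tag{1}
$$

It remains to count the approximations. If $s_a\ge1$, then $2\ge d_a\ge t_a\ge Rs^{-3/2}\ge m^{-5/2}$. Thus $\bar d_a$ has at most $3m$ possible values. Record each draw by a weight index, a sign in $\{-1,0,1\}$ and the value $\bar d_a$, using any weight of the filter for a zero draw. The list of at most $s$ records determines $\hat W$. There are at most $(9mM+1)^s\le e^{2s\Lambda}$ such lists. ∎

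*Proof of Theorem 1.* Let $I=\lfloor\log_2m\rfloor$. For $f\in\mathcal F(R)$ and $0\le i\le I$, let $f_i$ be its approximation with $s=2^i$, and put $f_{-1}=f_{W^0}$. The first inequality of (1), with $\hat W=W^0$, gives $|f-f_{-1}|\le\sum_at_a\le R$ on the sample.

The increment $f_i-f_{i-1}$ is bounded on the sample by $10R\sqrt{\Lambda/2^i}$, and ranges over at most $\exp(3\Lambda2^i)$ functions. Massart's lemma states that $K$ functions bounded by $b$ have empirical Rademacher complexity at most $b\sqrt{2\log K/m}$. Each of the $I+1$ increments therefore contributes at most $25R\Lambda/\sqrt m$. The remainder $f-f_I$ contributes at most $4R\sqrt{2\Lambda/m}$. The total is at most $25(I+2)R\Lambda/\sqrt m$. ∎

## B Proof of Theorem 2

We define a game that decides the label $y_i$, and then build a network that computes its value. Max pooling will represent a player's choice, averaging over channels a public coin, and a negative weight a change of player. Weight sharing creates the difficulty: the filter consulted at the end may depend on the coins, but on neither $i$ nor the players' moves.

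### B.1 Claims and Replies

Fix a prime $q\ge64$. Let $\mathcal P$ be the set of polynomials over $\mathbb F_q$ of degree less than $q$. For $u\in\mathcal P$ and $b\in[q]=\{1,\dots,q\}$, write $u[b]$ for the coefficient of $X^{b-1}$. For $\xi\in\mathbb F_q$, write $u^\xi(X)=u(X+\xi)$. A *table* is a sequence $T=(T_1,T_2,\dots)$ of members of $\mathcal P$.

List the pairs $(g,b)\in\{1,2,\dots\}\times[q]$ in non-decreasing order of $gb^2$. The rank of $(g,b)$ is at most $\sum_{b'\ge1}gb^2/b'^2\le2gb^2$. Cut the list into consecutive runs of length $q$, and say that $(g,b)$ is member $B(g,b)$ of run $G(g,b)$. The map $(G,B)$ is a bijection of the set of pairs, and

$$
G(g,b)\le\lceil2gb^2/q\rceil\le\max\{1,\,4gb^2/q\}. \tag{2}
$$

For $\xi\in\mathbb F_q$, define a new table $\Phi_\xi T$ by

$$
(\Phi_\xi T)_{G(g,b)}[B(g,b)]=(T_g)^\xi[b].
$$

This expands every polynomial around $\xi$ and repacks the coefficients, moving those of low order towards the front.

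A *claim* is a pair $(g,u)$ with $u\in\mathcal P$. It is *true for $T$* if $T_g=u$. A *reply* to $(g,u)$ at $\xi$ is a pair $(b,u')\in[q]\times\mathcal P$ satisfying

$$
u'[B(g,b)]\ne u^\xi[b].
$$

The reply makes the new claim $(G(g,b),u')$. The set of replies is non-empty, has at most $q^{q+1}$ elements, and does not depend on $T$.

**Lemma 2.** *If a claim is true for $T$, every reply at $\xi$ makes a claim that is false for $\Phi_\xi T$. If it is false for $T$, there are replies $(b_\xi,u'_\xi)$, one for each $\xi$, whose claims are true for $\Phi_\xi T$ and which satisfy $\frac1q\sum_\xi b_\xi\le2$.*

*Proof.* If $T_g=u$, then $(\Phi_\xi T)_{G(g,b)}$ has coefficient $u^\xi[b]$ in place $B(g,b)$. By the definition of a reply, $u'$ does not.

Otherwise $T_g-u$ is a non-zero polynomial of degree less than $q$. Let $b_\xi-1$ be its order of vanishing at $\xi$. Then $b_\xi\le q$ and $(T_g)^\xi[b_\xi]\ne u^\xi[b_\xi]$. Hence $u'_\xi=(\Phi_\xi T)_{G(g,b_\xi)}$ gives a reply with a true claim. The orders of vanishing sum to at most $q-1$. ∎

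### B.2 The Game

Fix $\eta\in(0,1)$ and an even integer $s\ge0$. Put

$$
N=\lfloor(q/16)^s\rfloor,\qquad K=6/\eta,\qquad v=\lfloor K^4\rfloor .
$$

Given $y\in\{-1,1\}^N$, let $T^{(0)}_g$ be the constant polynomial $y_g$ for $g\le N$, and zero otherwise. Two players, Yes and No, know $y$ and an index $i\in[N]$. Yes opens with the claim $(i,1)$, which is true exactly when $y_i=1$.

A dishonest player could use large values of $b$ to push the dispute far down the table. To deter this, each player has a *meter*, initially $(q/16)^{s/4}$. Round $r=1,\dots,s$ proceeds as follows.

1. A fresh uniform coin $\xi_r\in\mathbb F_q$ is revealed, and $T^{(r)}=\Phi_{\xi_r}T^{(r-1)}$.
2. The player who did not make the current claim gives a reply $(b,u')$ to it at $\xi_r$.
3. That player's meter changes from $\theta$ to $\max\{1,2b\theta/\sqrt q\}$.

Each player replies $s/2$ times, and the final claim $(g,u)$ belongs to Yes. If the final meter of Yes exceeds $K$, No wins. Otherwise, if that of No exceeds $K$, Yes wins. If neither does, Yes wins exactly when $T^{(s)}_g=u$. The winner receives $1$ and the loser $-1$.

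For $\xi=(\xi_1,\dots,\xi_s)$, define the *summary*

$$
\tau(y,\xi)=\big(T^{(s)}_1,\dots,T^{(s)}_v\big)\in\mathcal P^v .
$$

It depends on neither $i$ nor the replies, and its size does not depend on $s$.

**Lemma 3.** *Given $i$, the coins and the replies, the winner depends on $y$ only through $\tau(y,\xi)$. The value $V_0$ of the game to Yes satisfies $y_iV_0\ge1-\eta$.*

*Proof.* The index $g$ of the current claim always satisfies $g\le(\theta_{\rm Yes}\theta_{\rm No})^2$. Initially this is $i\le(q/16)^s$. It is preserved by (2) and the update rule, since both meters are at least one. The table is consulted only when both final meters are at most $K$, and then $g\le v$. This proves the first statement.

Call Yes honest if $y_i=1$, and No honest otherwise. Let the honest player use the replies of Lemma 2. By induction, every claim of the honest player is true and every claim of the opponent is false, whatever the opponent does. The honest player therefore wins whenever their own final meter is at most $K$.

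In each of their rounds, the false claim is fixed before the coin is drawn. By Lemma 2, their meter satisfies

$$
\mathbb E[\theta'\mid\text{earlier rounds}]\le1+\frac{4}{\sqrt q}\,\theta .
$$

As $4/\sqrt q\le1/2$, its expected final value is at most

$$
2+(4/\sqrt q)^{s/2}(q/16)^{s/4}=3.
$$

By Markov's inequality, the honest player loses with probability at most $3/K=\eta/2$, and so has expected payoff at least $1-\eta$. ∎

### B.3 The Network

Let $k$ be the least power of four with $k\ge q^{q+1}$, so that $k\le q^{q+2}$.

**Lemma 4.** *Let $D_\xi\in(0,1/2]$ for $\xi\in\mathbb F_q^s$, let $H$ be their harmonic mean, and let $\nu\in(0,1]$. There are a pre-trained $(q^s,C)$-network, with $C$ depending only on $q$ and $\eta$, and inputs $x_1,\dots,x_N$, such that:*

1. *The first-layer filters are indexed by $\xi$ and have sensitivities $\nu H/(q^sD_\xi)$.*
2. *$f_{W^0}=0$, and every update that moves each first-layer filter by at most $1/2$ is admissible.*
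3. *For every $y$, some $f\in\mathcal F_1((D_\xi)_\xi)$ satisfies $y_if(x_i)\ge(1-\eta)\nu H$ for all $i$.*

*The pre-trained network and the inputs are unchanged if all the $D_\xi$ are scaled by a common factor.*

*Proof.* For each claim and coin, fix a surjection from $[k]$ onto the set of replies. An index $i$, coins $\xi\in\mathbb F_q^s$ and a sequence $p\in[k]^s$ then determine all claims and meters, without reference to $y$. Let $\omega(i,\xi,p,\tau)\in\{-1,1\}$ be the payoff to Yes when the summary is $\tau\in\mathcal P^v$.

Fix $y$ and $i$. Let $V_r$ be the value of the game after round $r$ to the author of the current claim. Backward induction gives

$$
V_s(\xi,p)=\omega(i,\xi,p,\tau(y,\xi)),\qquad
V_{r-1}(\xi_{<r},p_{<r})=-\frac1q\sum_{\xi_r}\max_{p_r}V_r(\xi_{\le r},p_{\le r}). \tag{3}
$$

*Inputs.* Take a square image with $k^s$ pixels. Index them by $p\in[k]^s$, by dividing the image into $k$ equal squares and recursing. Then $\log_4k$ successive $2\times2$ poolings take the maximum over the last coordinate of $p$. The input channels are indexed by $(\xi,\tau)\in\mathbb F_q^s\times\mathcal P^v$. Image $x_i$ has the value $\omega(i,\xi,p,\tau)$ in channel $(\xi,\tau)$ at pixel $p$. These images do not depend on $y$.

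*First layer.* Filter $\xi$ is a $1\times1$ filter that reads the $q^{qv}$ channels $(\xi,\cdot)$. Its pre-trained weights are zero and its bias is $1/2$. To fit $y$, put weight $D_\xi$ on channel $(\xi,\tau(y,\xi))$. On input $x_i$, its output at pixel $p$ is $\frac12+D_\xi V_s(\xi,p)$.

*Frozen layers.* For a prefix $c$ of a coin sequence, define $D_c$ recursively by

$$
\frac1{D_c}=\frac1q\sum_{\zeta\in\mathbb F_q}\frac1{D_{c\zeta}},
$$

so that $D_\emptyset=H$. Suppose the current channels are indexed by $c'\in\mathbb F_q^r$, with $r\ge1$, and carry the values $\frac12+D_{c'}V_r(c',\cdot)$. Apply $\log_4k$ poolings, separated by identity convolutions with one weight per channel. Then, for each $c\in\mathbb F_q^{r-1}$, apply a $1\times1$ filter with bias $1$ and weight $-D_c/(qD_{c\zeta})$ on each channel $c\zeta$. The absolute values of these weights sum to one. By (3), the filter outputs

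$$
1-\sum_\zeta\frac{D_c}{qD_{c\zeta}}\Big(\frac12+D_{c\zeta}\max_{p_r}V_r(c\zeta,p_{\le r})\Big)
=\frac12+D_cV_{r-1}(c,p_{<r}).
$$

After $s$ such stages, one value $h=\frac12+HV_0$ remains. The output layer returns $\nu(h-\frac12)=\nu HV_0$, and Lemma 3 gives property 3.

For every input, and all first-layer filters of norm at most $1/2$, the first layer takes values in $[0,1]$. The frozen hidden layers preserve this interval. Hence the ReLUs act as the identity, as assumed above, and the weights are admissible. At $W^0$ every hidden value is $1/2$, which completes property 2. Multiplying the weights along the unique path from filter $\xi$ gives property 1. The frozen weights involve only ratios of the $D_c$, which gives the invariance under scaling.

Finally, $P=k^s\le(q^s)^{q+2}$ and $L=\log_4P+2$. The first layer has $q^{qv}q^s$ weights. The number of channels falls by a factor $q$ at each stage, so the other layers have $O(q^s\log k)$ weights in total. ∎

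*Proof of Theorem 2.* Choose a prime $q\ge\max\{64,16^{1/\varepsilon}\}$, and let $s$ be the largest even integer with $q^s\le n$. Then $q^s>n/q^2$ and

$$
N\ge\tfrac12(q/16)^s\ge\tfrac12(q^s)^{1-\varepsilon}. \tag{4}
$$

Apply Lemma 4 with $\eta=\varepsilon$, $\nu=1$ and every $D_\xi=D$. ∎

We finish with the two modifications used in Section 4.2. First, replacing the poolings of each stage by a single window of $k$ positions gives $L=s+2$. Since $q\ge16^{1/\varepsilon}$, this yields $2^L\le4n^{\varepsilon/4}$.

Second, biases can be replaced by weights on an extra channel that equals one on every $x_i$ and is copied through the layers. The first-layer filters then have norm at most $\frac12+D\le1$. Suppose a stage receives its usual values multiplied by $\kappa$. Give each averaging filter the weight $\kappa/(1+\kappa)$ on the constant channel, and divide its other weights by $1+\kappa$. It has norm one, and it outputs its usual value multiplied by $\kappa/(1+\kappa)$. After $s$ stages, $\kappa=1/(s+1)$. The output filter $(h-\kappa/2)/(1+\kappa/2)$ has norm one and returns $DV_0/(s+3/2)$.

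## C Proof of Theorem 3

Put $t_a=\mu_aD_a$, and order the filters so that $t_1\ge\dots\ge t_n$. We may assume $t_1>0$. Choose $j$ to maximise $jt_j^{2/3}$. Then $t_a^{2/3}\le jt_j^{2/3}/a$ for every $a$, and so

$$
\Big(\sum_at_a^{2/3}\Big)^{3/2}\le(1+\log n)^{3/2}\,j^{3/2}t_j . \tag{5}
$$

Take $q$ as in the proof of Theorem 2, and let $s$ be the largest even integer with $q^s\le j$. Apply Lemma 4 to the first $q^s$ radii, with $\eta=1/2$ and

$$
\nu=\frac{q^st_j}{H}=\sum_{a\le q^s}\frac{t_j}{D_a}\le\sum_a\mu_a\le1 .
$$

Filter $a\le q^s$ has sensitivity $t_j/D_a\le\mu_a$. Add the remaining first-layer filters with one weight each, initially zero, and no outgoing connections. The class realises every labelling of $N\le n$ inputs with margin $\gamma=q^st_j/2$.

Form a sample of size $m\ge n$ in which each of these inputs occurs at least $m/(2N)$ times. Let $S_i$ be the sum of the Rademacher signs on the copies of $x_i$. Khintchine's inequality states that a sum of $r$ independent signs has mean absolute value at least $\sqrt{r/2}$. Choosing $y_i$ to be the sign of $S_i$ gives

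$$
\mathcal R_m\ge\frac\gamma m\sum_{i=1}^N\mathbb E|S_i|\ge\frac\gamma2\sqrt{\frac Nm}.
$$

By (4) and $q^s>j/q^2$, we have $\gamma\sqrt N\ge c_\varepsilon\,n^{-\varepsilon/2}j^{3/2}t_j$ for some $c_\varepsilon>0$. Together with (5) and $(1+\log n)^{3/2}=O_\varepsilon(n^{\varepsilon/2})$, this proves the first statement.

For the second, use the loss $\frac12(1-y[f]_\gamma)$, where $[f]_\gamma$ is $f$ clipped to $[-\gamma,\gamma]$. Up to an additive constant, it is $\gamma$ times the error probability of the randomised classifier with mean $[f]_\gamma/\gamma$. For every distribution on the $N$ inputs and their labels, the class contains a Bayes optimal predictor for this loss.

The standard agnostic lower bound (Anthony and Bartlett, 1999, Chapter 5) gives an absolute constant $c>0$ with the following property. For $m\ge N$, every possibly randomised learning rule on an $N$-point domain has expected excess classification error at least $c\sqrt{N/m}$ for some distribution. The excess risk is therefore at least $c\gamma\sqrt{N/m}$, and the same estimate of $\gamma\sqrt N$ applies. ∎

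## D Proofs of Proposition 4 and Corollary 5

*Proof of Proposition 4.* As the first layer varies, each $g_a$ and $h_a$ ranges over a class of functions of an input and a position. For such a class $\mathcal H$, define

$$
\Gamma(\mathcal H)=\sup_{m}\ \sup_{(x_i,u_i)_{i\le m}}\frac1{\sqrt m}\,\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^mZ_i\,h(x_i,u_i),
$$

where the $Z_i$ are independent standard Gaussians. Adding a fixed function does not change $\Gamma$.

In the first layer, Hölder's inequality and the bound on the maximum of $2M$ Gaussians give $\Gamma(g_a)\le D_a\sqrt{2\log(2M)}$. In a frozen layer, subadditivity of the supremum gives

$$
\Gamma(g_a)\le\sum_r|w_{a,r}|\,\Gamma(h_{c(a,r)}),
$$

since padding only removes terms from the Gaussian sum. For any two settings of the weights,

$$
\big(h_a(x,v)-h'_a(x,v)\big)^2\le\sum_{u\in\mathrm{window}(v)}\big(g_a(x,u)-g'_a(x,u)\big)^2 .
$$

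The Sudakov–Fernique inequality states that a centred Gaussian process with smaller increment variances has a smaller expected supremum. It compares $h_a$ on $m$ points with $g_a$ on at most $k_jm$ points, and gives $\Gamma(h_a)\le\sqrt{k_j}\,\Gamma(g_a)$ in layer $j$. Combining the layers,

$$
\Gamma(\mathcal F_1)\le\sqrt{2k_1\cdots k_{L-1}\log(2M)}\ \sum_a\mu_aD_a .
$$

Finally, Jensen's inequality and $\mathbb E|Z_i|=\sqrt{2/\pi}$ give $\mathcal R_m\le\sqrt{\pi/(2m)}\,\Gamma$. ∎

*Proof of Corollary 5.* Write $d_a=\|w_a-w_a^0\|_1$. In each layer, Hölder's inequality gives

$$
\sum_a(\mu_ad_a)^{2/3}\le\Big(\sum_a\mu_a\Big)^{2/3}\Big(\sum_ad_a^2\Big)^{1/3}\le\big(n^{\max\{0,\,1/2-1/p\}}D\big)^{2/3}.
$$

If $\alpha\ge1/2-1/p$, the class is contained in $\mathcal F(L^{3/2}n^\alpha D)$, and Theorem 1 applies.

Suppose instead that $\alpha<1/2-1/p$. Apply Theorem 3 with $\varepsilon<1/2-1/p-\alpha$, $m=n$, $D=1/2$, $\mu_a=1/n$ and $D_a=Dn^{-1/p}$. It gives a subclass with

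$$
\mathcal R_m\ge \frac{n^{1/2-1/p-\varepsilon}D}{C\sqrt m}.
$$

Both $L$ and $\log(3mMP)$ are $O_\varepsilon(\log n)$, so the proposed bound fails for large $n$. ∎
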